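# How Long Incremental Optimal Transport Remembers Labels under Gradual Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental Uncertainty-aware Performance Monitoring (IUPM) estimates the risk of a deployed classifier by passing labels through a chain of optimal transport couplings. Its existing guarantee concerns population couplings. We analyze the algorithm as it is run, with batches of size $n$ and entropic regularization $\lambda\in[0,1]$, under smooth shifts of bounded distortion on the torus of dimension $d\ge3$. After $T$ steps, the mean squared deviation from the population transport has exact order $\min\{1,T(\lambda+n^{-2/d})\}$. Before the resulting horizon, the risk estimate agrees with its population version. After it, the estimate falls to chance level. Preventing this collapse requires order $n\lambda+n^{1-2/d}$ new labels per step under every adaptive labeling rule, and this order is attained. Finally, the reported uncertainty detects the collapse when $\lambda\gtrsim n^{-2/d}$, whereas it vanishes identically at $\lambda=0$.

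## 1 INTRODUCTION

A deployed model often receives a fresh batch of inputs at every step, while labels are available only at the start. Koebler et al. (2025) proposed IUPM for this situation. The method couples consecutive batches by optimal transport and carries the initial labels along the couplings. It reports disagreement among the transported labels as uncertainty, and requests new labels when that uncertainty is large.

A user needs to know how long the transported labels stay informative, whether the uncertainty reveals when they stop, and how many labels keep the monitor working. The population analysis does not answer these questions. Each empirical coupling misplaces a point by about $n^{-1/d}$, which may be much more than the true shift in one step. Adding these errors gives a guarantee only for $T\ll n^{1/d}$, and gives no evidence of failure afterwards.

We answer all three questions:

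- We determine the **horizon**, $T\asymp(\lambda+n^{-2/d})^{-1}$. Up to this time the chain follows the shift, even if each step of the shift is far below the sampling noise.
- We show that the **uncertainty** bounds the estimation error in expectation, provided the regularization is at least the squared spacing of the sample.
- We determine the **label cost** of the method. No selection rule improves on periodic relabeling by more than a factor depending on the target accuracy.

The bounds are non-asymptotic and uniform in $\lambda$. They require neither stationarity nor uniform densities.

## 2 BACKGROUND AND RELATED WORK

**Monitoring and gradual adaptation.** Koebler et al. (2025, Theorem 1) bound the bias of population IUPM by a weighted path length. Guarantees for gradual domain adaptation (Kumar et al., 2020; He et al., 2024) concern self-training. We study the additional error caused by computing transport couplings from data.

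**Composed couplings.** Chains of empirical couplings also underlie trajectory inference (Schiebinger et al., 2019). Lavenant et al. (2024) observe that such chains break down when batches are small, and develop a different estimator. Li et al. (2026) estimate a single small transport step. Kunisky and Niles-Weed (2022) compose matchings to track the same particles over time, whereas our batches are independent. Diffusion approximations for entropic kernels appear in Marshall and Coifman (2019) and Capdeville et al. (2026). Our bounds remain sharp when the regularization is below the sampling scale or absent.

**Optimal transport between samples.** The one-step squared error $n^{-2/d}$ is known (Manole et al., 2024). We need higher moments. For uniform samples and unregularized transport, see Goldman et al. (2021, 2026). We prove the version we need in Lemma 1, following their idea of linearizing at large scales.

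**Probabilistic tools.** Without shift our chain is reversible, and a diffusive upper bound follows from Markov type (Ball, 1992). A shift destroys reversibility. We instead bound the drift by a Dirichlet energy, in the spirit of Kipnis and Varadhan (1986). The main new tool is an inequality obtained by continuously exchanging two sample points (Proposition 1). Its proof draws on isolation arguments (Beier and Vöcking, 2006) and on the substitutes property of assignments (Shapley, 1962).

## 3 FINITE-SAMPLE THEORY OF INCREMENTAL MONITORING

**Problem Setup.** Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, let $n\ge4$ and $\lambda\in[0,1]$, and put
$$r=n^{-1/d},\qquad \ell=(\lambda+r^2)^{1/2}.$$
At time $t$ we observe $\mathbf x_t=(x_t^1,\dots,x_t^n)\sim P_t^{\otimes n}$, independently of the past. The matrix $\gamma_t$ maximizes
$$\sum_{i,j}\gamma_{ij}\theta_{ij}-\lambda\sum_{i,j}\gamma_{ij}\log\gamma_{ij},\qquad \theta_{ij}=-\tfrac12\operatorname{dist}(x_{t-1}^i,x_t^j)^2, \tag{1}$$
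over doubly stochastic matrices. For $\lambda=0$ it is almost surely a unique permutation matrix.

Given the inputs, the initial labels $p_0(i)\in\{0,1\}$ are independent with means $\eta(x_0^i)$. For a classifier $f:\mathbb T\to\{0,1\}$ and the zero-one loss, IUPM computes
$$p_t(j)=\sum_i\gamma_t(i,j)\,p_{t-1}(i),\qquad \hat{\mathcal L}_t=\frac1n\sum_j|f(x_t^j)-p_t(j)|,\qquad \mathcal U_t=\frac1n\sum_j\sqrt{p_t(j)(1-p_t(j))}.$$

Let $S_t$ be the quadratic-cost optimal map from $P_{t-1}$ to $P_t$, and let $\Phi_t=S_t\circ\dots\circ S_1$.

**Definition 1.** The shift is *smooth* if, uniformly in $t$, the densities of $P_t$ are bounded below, their derivatives of each order are bounded, and $|S_t(x)-x|\le1/4$. It has *bounded distortion* if the first two derivatives of $\Phi_t$ and $\Phi_t^{-1}$ are bounded uniformly in $t$.

For example, sample a smooth curve of positive densities at $T$ equally spaced times. Then $\|S_t-\mathrm{id}\|_{C^2}=O(1/T)$, so both properties hold uniformly for large $T$.

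**Definition 2.** The posterior $\eta$ is *$\beta$-regular*, with $0<\beta\le1/2$, if
$$\mathbb E|\eta(Z)-\eta(Z')|\le K\big(\mathbb E\operatorname{dist}(Z,Z')^2\big)^\beta$$
whenever $Z$ and $Z'$ both have law $P_0$.

Lipschitz posteriors are $1/2$-regular. Indicators of sets with smooth boundary are $1/3$-regular, by Chebyshev's inequality.

All shifts below are smooth, and $T\ge1$. Implicit constants depend on $d$ and the bounds in these definitions, and never on $n$, $T$ or $\lambda$.

**Incremental Performance Estimation.** Draw $I_0$ uniformly, draw $I_t$ from row $I_{t-1}$ of $\gamma_t$, and set $Z_t=x_t^{I_t}$. Thus $(Z_0,Z_T)$ is a draw from the composed coupling used by IUPM.

**Theorem 1.** *Under bounded distortion,*
$$\mathbb E\operatorname{dist}\big(Z_T,\Phi_T(Z_0)\big)^2\asymp\min\{1,\;T(\lambda+n^{-2/d})\}.$$

To translate this into risk, let $\mathcal L_T^\infty$ be the risk of $f$ under $P_T$ with posterior $\eta\circ\Phi_T^{-1}$. This is the output of population IUPM. It equals the true risk $\mathcal L_T$ when that posterior is the true one, in which case we say that *labels follow the transport*. Let $\mathcal L_T^{\rm ind}$ be the risk of $f$ against an independent label with mean $\bar\eta=\int\eta\,dP_0$.

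**Theorem 2.** *(a) Under bounded distortion and $\beta$-regularity,*
$$\mathbb E|\hat{\mathcal L}_T-\mathcal L_T^\infty|\lesssim(T\ell^2)^\beta.$$
*(b) For every smooth shift and all measurable $f$ and $\eta$,*
$$\mathbb E|\hat{\mathcal L}_T-\mathcal L_T^{\rm ind}|\lesssim(T\ell^2)^{-1/4}+n^{-1/2}.$$

In particular, observing the same drift too often, at a fixed batch size, destroys the estimate. A perfect classifier on balanced classes is then reported to have error close to $1/2$.

**Uncertainty Estimation.** At $\lambda=0$ all $p_t(j)$ lie in $\{0,1\}$, so this failure occurs with $\mathcal U_t\equiv0$. Regularization changes that.

**Theorem 3.** *Let $\lambda>0$ and $0<\bar\eta<1$. With constants also depending on $\bar\eta$,*
$$\mathbb E\,\mathcal U_T\gtrsim\min\{1,T\lambda^2/\ell^2\}.$$
*Under the assumptions of Theorem 2(a), it follows that*
$$\mathbb E|\hat{\mathcal L}_T-\mathcal L_T^\infty|\lesssim\Big[\big(1+n^{-2/d}/\lambda\big)^2\,\mathbb E\,\mathcal U_T\Big]^\beta.$$
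*If in addition $\eta$ takes values in $\{0,1\}$, then $\mathbb E\,\mathcal U_T\lesssim(T\ell^2)^{\beta/2}$.*

For noiseless labels and $\lambda\gtrsim n^{-2/d}$, the expected uncertainty therefore tends to zero exactly when $T\ell^2$ does. The choice $\lambda\asymp n^{-2/d}$ secures this property and shortens the horizon only by a constant factor.

**Active Labeling Intervention.** After reporting $\hat{\mathcal L}_t$, a *policy* may overwrite some values $p_t(j)$ with observed labels. It may be randomized and may use everything seen so far. This includes the three selection rules of Koebler et al. (2025). Let $B$ be the expected number of queries up to time $T$. Let $\tilde{\mathcal L}_t$ be the uninformative estimate obtained by replacing every $p_t(j)$ with the batch average.

**Theorem 4.** *(a) For every smooth shift and every policy,*
$$\frac1T\sum_{t=1}^T\mathbb E|\hat{\mathcal L}_t-\tilde{\mathcal L}_t|\lesssim\Big(\frac{n+B}{Tn\ell^2}\Big)^{1/4}+n^{-1/2}.$$
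*Suppose that $\mathcal L_t\le\min_{c\in\{0,1\}}P_t(f=c)-2\varepsilon$ for all $t$, and that $n\ge C\varepsilon^{-2}$. Then $T^{-1}\sum_t\mathbb E|\hat{\mathcal L}_t-\mathcal L_t|\le\varepsilon$ requires*
$$n+B\gtrsim\varepsilon^4\,T\,(n\lambda+n^{1-2/d}).$$

*(b) Assume the conditions of Theorem 2(a), that labels follow the transport, and that $\ell^2\le\varepsilon^{1/\beta}$. Then periodic relabeling gives $\mathbb E|\hat{\mathcal L}_t-\mathcal L_t|\lesssim\varepsilon$ for all $t$, with*
$$B\le\varepsilon^{-1/\beta}\,T\,(n\lambda+n^{1-2/d}).$$

For comparison, evaluating $f$ on $O(\varepsilon^{-2})$ randomly labeled points gives error $\varepsilon$ at any step. For large batches and long deployments, maintaining the transported labels is thus more expensive than auditing directly. All proofs are in Appendix A.

## 4 CONCLUSION

The single quantity $\lambda+n^{-2/d}$ determines how quickly IUPM loses its labels and how many it must replace. The ratio of its two terms enters the guarantee for the reported uncertainty. Our analysis is restricted to equal batch sizes and smooth positive densities on a torus with $d\ge3$. Classes separated by empty regions may be remembered for longer. We also leave open the smallest $\lambda$ at which the uncertainty detects the collapse.

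## A THEORETICAL PROOFS

Sections A.1–A.3 concern one step. Let $\mathbf x\sim\mu^{\otimes n}$ and $\mathbf y\sim\nu^{\otimes n}$ be consecutive batches, with matrix $\gamma$ and population map $S$. The two batches play symmetric roles.

We lift points to $\mathbb R^d$ and put $\xi_{ij}=y_j-S(x_i)$, using the lift of $y_j$ nearest to $x_i$. Since $|S-\mathrm{id}|\le1/4$, we have $|\xi_{ij}|\asymp\operatorname{dist}(y_j,Sx_i)$. Draw $(I,J)$ from $\gamma/n$ and write $\xi=\xi_{IJ}$. Each of $I$ and $J$ is uniform and independent of the batches.

We prove the one-step estimates for $\lambda>0$, when
$$\lambda\log\gamma_{ij}=\theta_{ij}-\alpha_i-\alpha'_j$$
for some $\alpha,\alpha'$. Lemmas 1 and 2 and Proposition 1 extend to $\lambda=0$ by dominated convergence, because $\gamma$ converges almost surely as $\lambda\downarrow0$.

We use the following standard facts. Here $\operatorname{avg}$ denotes a Lebesgue average, $\mathcal M$ is the Hardy–Littlewood maximal operator, and $k_s$ is a smooth symmetric mollifier supported in $B(0,s)$.

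**(F1)** We have $S=\nabla u_0$, where $u_0-|x|^2/2$ is periodic. The matrix $H=\nabla^2u_0$ is uniformly elliptic, with uniformly bounded derivatives of each order (Cordero-Erausquin, 1999).

**(F2)** For convex $u$ and any vector $m$,
$$\sup_{B(z,s)}|\partial u-m|\le C\operatorname{avg}_{B(z,2s)}|\nabla u-m|,\qquad \operatorname{diam}\partial u(B(z,s))\le Cs^{1-d}\,\Delta u(B(z,2s)).$$
These follow from Evans and Gariepy (1992, §6.3) and the Poincaré inequality.

**(F3)** The operator $\mathcal M$ has norm at most $Cq/(q-1)$ on $L^q$. For smooth $\zeta$ and $j=1,2$, its Taylor polynomial of degree $j-1$ at $z$ differs from $\zeta(a)$ by at most
$$C|a-z|^j\big(\mathcal M|\nabla^j\zeta|(z)+\mathcal M|\nabla^j\zeta|(a)\big)$$
(Bojarski and Hajłasz, 1993).

**(F4)** If $\operatorname{div}(\mu H^{-1}\nabla\zeta)=\operatorname{div}\Psi$ on $\mathbb T$ and $1<q\le2$, then
$$\|\nabla\zeta\|_{W^{j,q}}\le C_j(q-1)^{-C}\|\Psi\|_{W^{j,q}}.$$
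This is the Calderón–Zygmund bound for pseudodifferential operators of order zero (Stein, 1993, Ch. VI).

**(F5)** A probability density $\omega$ on $\mathbb T$ satisfies $W_p(\omega,1)\le p\|\nabla\Delta^{-1}(\omega-1)\|_{L^p}$ (Ledoux, 2017).

### A.1 Size and mean of one step

**Lemma 1.** *For every $p<\infty$, $\|\xi\|_p\le C_p\ell$.*

*Proof.* Let $p\ge2$. In this proof only, $\lesssim$ allows a factor $(Cp)^C$, while $c,C$ do not depend on $p$. For a random field, $\|F\|_p=(\mathbb E\int_{\mathbb T}|F|^p)^{1/p}$.

*Step 1: comparison with the population.* The empirical measure $\mu_n$ satisfies $\|W_p(\mu_n,\mu)\|_p\lesssim r$. Indeed, by (F1) we may take $\mu$ uniform. The field $\nabla\Delta^{-1}(\mu_n*k_r-1)$ is an average of $n$ independent translates of a centered kernel bounded by $C(r+|z|)^{1-d}$. Its squared $L^2$ norm is at most $Cr^{2-d}$, since $d\ge3$. Bernstein's inequality and (F5) give the claim.

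Define the convex function
$$u(x)=\tfrac12|x|^2+\lambda\log\sum_j\exp\Big(\frac{-\frac12\operatorname{dist}(x,y_j)^2-\alpha'_j}{\lambda}\Big).$$
Then $v=u-u_0$ is periodic and $|\nabla v|\le C$. Put $M(p)=\ell+\|\nabla v\|_p$ and $k=4(3d+6)$.

For every vector $\tau$,
$$\sum_j\gamma_{ij}e^{\tau\cdot y_j/\lambda}\le e^{(u(x_i+\tau)-u(x_i))/\lambda}.$$
Hence the variable
$$\delta_0=\ell^{-1}\max_{\tau=\pm\ell e_1,\dots,\pm\ell e_d}\big(\tau\cdot y_J-u(x_I+\tau)+u(x_I)\big)_+$$
has exponential tails at scale $\lambda/\ell\le\ell$.

Conditionally on the batches, couple $x_I$ with $z\sim\mu$ and $y_J$ with $z'\sim\nu$, optimally for $W_{kp}$ and using nearest lifts. Set
$$a=S^{-1}z',\quad e=z'-\nabla u(z),\quad \delta=\ell+\delta_0+|x_I-z|+|y_J-z'|,\quad D=\delta+\mathcal M|\nabla v|(z).$$
Given the batches, **both $a$ and $z$ have law $\mu$**. Moreover, $\|\delta\|_{kp}\lesssim\ell$ and $\|D\|_{kp}\lesssim M(kp)$. The definition of $\delta_0$ and (F2) give
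$$|e|\le C\big(\delta+\operatorname{diam}\partial u(B(z,\delta))\big),\qquad Sa-Sz=\nabla v(z)+e,$$
$$|e|+|a-z|+|\xi|\le CD,\qquad |v(a)-v(z)|\le CD^2.$$
It therefore suffices to prove $M(p)\le C_p\ell$ for all $p$.

Write $M=M(kp)=h^{3d+4}\ell$, which defines $h\ge1$. Let $R=h^2M$ and $G=\{\delta\le h\ell,\ D\le hM\}$. Markov's inequality gives $\mathbb P(G^c)^{1/p}\lesssim h^{-k}$, so
$$\|(R+D)^j1_{G^c}\|_p\lesssim R^jh^{-k/2}\le\ell^j\qquad(j=1,2). \tag{2}$$

For $z_0\in\mathbb T$ define
$$\chi(z)=R^{-d}\sum_{m\in\mathbb Z^d}e^{-|z-z_0+m|/R},\qquad \langle F\rangle(z_0)=\mathbb E[\chi(z)F\mid\mathbf x,\mathbf y].$$
Then $|\nabla\chi|\le\chi/R$ and $\|\langle F\rangle\|_p\le C\|F\|_p$. The latter bound also holds with $\chi(a)$ in place of $\chi(z)$. By (F2) and integration by parts,
$$\langle|e|1_G\rangle\le Ch\ell\Big(1+\int\chi\,d\Delta u\Big)\le Ch\ell\big(1+\langle|\nabla v|\rangle/R\big).$$
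Together with (2), this yields
$$\|\langle|e|\rangle\|_p\lesssim h\ell,\qquad \|\langle|e|^2\rangle\|_p\lesssim h^2\ell M. \tag{3}$$

*Step 2: local energy.* Let $A=\langle|\nabla v|^2\rangle^{1/2}$. Convexity of $u$ and strong convexity of $u_0$ give
$$v(a)-v(z)\ge c|a-z|^2-C|e|^2.$$
Since $a$ and $z$ have the same conditional law, for every constant $c_0$,
$$\langle v(a)-v(z)\rangle=\mathbb E\big[(\chi(z)-\chi(a))(v(a)-c_0)\mid\mathbf x,\mathbf y\big].$$
On $G$, use $|\chi(z)-\chi(a)|\le C\sqrt{\chi(z)\chi(a)}\,|a-z|/R$ and Young's inequality. On $G^c$, use $|v(a)-v(z)|\le CD^2$ and $|v-c_0|\le R^2+R^{-2}|v-c_0|^2$. With (2) and (3) we obtain
$$A^2\le CR^{-2}\inf_{c_0}\langle|v-c_0|^2\rangle+N,\qquad \|N\|_p\lesssim h^2\ell M. \tag{4}$$

If $R$ exceeds a large constant, the Poincaré inequality on $\mathbb T$ absorbs the first term. Then $\|A\|_p\lesssim h\sqrt{\ell M}$, and we pass to Step 4.

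Otherwise let $v_s=v*k_s$ with $s\le R$. The Poincaré inequality for the log-concave weight $e^{-|z|/R}$ (Bobkov, 1999) gives
$$\inf_{c_0}\langle|v-c_0|^2\rangle\le Cs^2A^2+CR^2\langle|\nabla v_s|^2\rangle.$$
Taking $s=cR$ with $c$ small, (4) becomes
$$\|A\|_p\lesssim h\sqrt{\ell M}+\|\nabla v_s\|_p. \tag{5}$$

*Step 3: linearization.* Fix the batches and a field $\Psi$ with $\|\Psi\|_{L^{p'}}=1$. Solve $\operatorname{div}(\mu H^{-1}\nabla\zeta)=\operatorname{div}(\Psi*k_s)$. By (F4) and the Sobolev embedding on balls of radius $CR$, the function
$$\zeta^\sharp(z_0)=\sup_{B(z_0,CR)}\big(|\nabla\zeta|+R|\nabla^2\zeta|\big)$$
satisfies $\|\zeta^\sharp\|_{L^{p'}}\lesssim1$. Equality of the conditional laws gives
$$\int\Psi\cdot\nabla v_s=\mathbb E\big[\nabla\zeta\cdot H^{-1}\nabla v(z)-\zeta(a)+\zeta(z)\mid\mathbf x,\mathbf y\big].$$

Now $a-z=H^{-1}(\nabla v+e)+O(|a-z|^2)$. On $G$ we also have $|a-z|^2/R\le C(|\nabla v|+|e|)/h$. So on $G$ the integrand is bounded by
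$$C\zeta^\sharp(z_0)\big(|e|+|\nabla v(z)|/h\big)\qquad\text{for every }z_0\in B(z,R).$$
Averaging over $z_0$, this part contributes at most $C\int\zeta^\sharp(\langle|e|\rangle+A/h)$. On $G^c$, (F3) bounds the integrand by $CD(\mathcal M|\nabla\zeta|(z)+\mathcal M|\nabla\zeta|(a))$. Duality, (2) and (3) now give
$$\|\nabla v_s\|_p\lesssim h\ell+\|A\|_p/h. \tag{6}$$

*Step 4: iteration.* Suppose $h\ge(Cp)^C$ with $C$ large. Then (5) and (6) give $\|A\|_p\lesssim h\sqrt{\ell M}=Mh^{-3d/2-1}$. Applying (F2) at radius $M/h=R/h^3$,
$$M(p)\lesssim M/h+h^{3d/2}\|A\|_p\lesssim M/h.$$
For smaller $h$ the same conclusion follows from $M(p)\le M$. Thus
$$M(p)/\ell\le(Cp)^C\big(M(kp)/\ell\big)^\vartheta,\qquad \vartheta=1-\tfrac1{3d+4}.$$
Iterating, and using that $M(\cdot)$ is bounded, gives $\log(M(p)/\ell)\le C\sum_{j\ge0}\vartheta^j\log(Ck^jp)<\infty$. ∎

**Lemma 2.** *For $1<q\le2$ and every smooth deterministic vector field $\Psi$,*
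$$|\mathbb E[\Psi(x_I)\cdot\xi]|\le C_q\ell^2\|\Psi\|_{W^{1,q}}.$$

*Proof.* Let $W(x)$ be the expected optimal value of (1) given $x_1=x$. By the envelope theorem, almost everywhere,
$$\mathbb E[\xi\mid x_I=x]=\nabla\big(W+|x|^2/2-u_0\big).$$
This is the gradient of a periodic Lipschitz function. So if $\operatorname{div}(\mu H^{-1}\nabla\zeta)=\operatorname{div}(\mu\Psi)$, then
$$\mathbb E[\Psi(x_I)\cdot\xi]=\mathbb E[\nabla\zeta(x_I)\cdot H^{-1}(x_I)\xi].$$
The point $a=S^{-1}y_J$ has law $\mu$, and $a-x_I=H^{-1}\xi+O(|\xi|^2)$. Subtract $\mathbb E[\zeta(a)-\zeta(x_I)]=0$. By (F3), Hölder's inequality and Lemma 1, what remains is at most $C_q\ell^2\|\nabla\zeta\|_{W^{1,q}}$. Conclude by (F4). ∎

### A.2 Exchanging two sample points

Fix $\rho\in[\ell,\sqrt d]$. Draw $o$ uniformly on $\mathbb T$ and $w$ uniformly in $B(0,\rho)$. Draw $w^\perp$ uniformly among the vectors orthogonal to $w$ of the same length. With $w_\sigma=\cos(\pi\sigma)w+\sin(\pi\sigma)w^\perp$, define the *exchange path*
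$$\mathbf x^\sigma=(o+w_\sigma,\ o-w_\sigma,\ x_3,\dots,x_n),\qquad 0\le\sigma\le1.$$
Its endpoints differ by exchanging the first two points. Every $\mathbf x^\sigma$ has the same law $Q_\rho$, whose density relative to $\mu^{\otimes n}$ is comparable to $\rho^{-d}1\{\operatorname{dist}(x_1,x_2)\le2\rho\}$.

Suppose $F(\mathbf x)$ is symmetric in the points other than $1,3$. Symmetrizing replaces this density by a constant times
$$(n\rho^d)^{-1}\#\{k\notin\{1,3\}:\operatorname{dist}(x_k,x_1)\le2\rho\},$$
which has bounded moments of all orders because $\rho\ge r$. Therefore
$$\|F\|_{L^s(Q_\rho)}\lesssim\|F\|_{L^{s'}(\mu^{\otimes n})}\qquad(1\le s<s'). \tag{7}$$
The same holds with the roles of points $1$ and $2$ reversed.

Call configurations $\mathbf x,\mathbf x'$ *linked* if their matrices $\gamma,\gamma'$ against the same independent batch $\mathbf y$ satisfy
$$\mathbb E_{\mathbf y}\sum_{i\in\{1,3\}}\sum_j|\gamma_{ij}-\gamma'_{ij}|\le1. \tag{8}$$

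**Lemma 3.** *Let $\mathbf x,\mathbf x'$ both have law $Q_\rho$ and differ by moving points $1,2$ by at most $\delta\le\ell$. They fail to be linked with probability $\lesssim(\delta/\ell)^{2.9}$.*

*Proof.* For a large constant $C_1$, put
$$\Lambda=C_1\Big(1+\ell^{-1}\mathbb E_{\mathbf y}\sum_{k\le3}\sum_j\big(\gamma_{kj}|\xi_{kj}|+\gamma'_{kj}|\xi'_{kj}|\big)\Big).$$
It has bounded moments of all orders, by Lemma 1 and (7). Define
$$\kappa_{kj}=\theta'_{kj}-\theta_{kj}-(x'_k-x_k)\cdot(Sx_k-x_k).$$
This vanishes outside rows $1,2$, and $|\kappa_{kj}|\lesssim\delta(\ell+\operatorname{dist}(y_j,Sx_k))$. Moreover, $\lambda\log(\gamma'/\gamma)-\kappa$ is a sum of a row term and a column term.

*Case $\lambda\ge r^2$.* We have $\lambda\sum(\gamma'-\gamma)\log(\gamma'/\gamma)=\sum(\gamma'-\gamma)\kappa$. By Pinsker's inequality, the left side of (8) is $\lesssim(\delta\Lambda\ell/\lambda)^{1/2}\lesssim(\delta\Lambda/\ell)^{1/2}$. Markov's inequality finishes this case.

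*Case $\lambda<r^2$.* Now $\ell\asymp r$. Let $R=\Lambda\ell$. Call an entry $(k,j)$ with $k\le3$ *far* if $\operatorname{dist}(y_j,Sx_k)>R$. For $C_1$ large, the $\mathbf y$-expected mass of $\gamma+\gamma'$ on far entries is at most $1/8$. On all other entries, $|\kappa|\le s:=C\delta R$.

*Step 1: cycles.* The matrix $\gamma'-\gamma$ has zero marginals. It is therefore a positive combination of simple alternating cycles whose signs agree with its own. Each such cycle $\mathcal C$ satisfies
$$\lambda\sum_{e\in\mathcal C}|\log(\gamma'_e/\gamma_e)|=\sum_{e\in\mathcal C}\operatorname{sign}(\gamma'_e-\gamma_e)\,\kappa_e. \tag{9}$$
A cycle has at most two entries in each row. Cycles containing a far entry thus contribute at most $1/2$ to (8). For each remaining cycle, (9) is at most $4s$.

Fix $i\in\{1,3\}$, and let $m_{ij}$ be the total weight of the remaining cycles through $(i,j)$. Adding these cycles to $\gamma$ gives a feasible matrix lying entrywise between $\gamma$ and $\gamma'$. Its $(i,j)$ entry changes by $\pm m_{ij}$. By (9) and the optimality condition for $\gamma$, its objective drops by at most $4sm_{ij}$.

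Let $V(\tau)$ be the optimal value of (1) when $\theta_{ij}$ is raised by $\tau$. Test the new matrix at $\tau=\pm8s$, with the sign of the change, and test $\gamma$ at the opposite value. This gives
$$m_{ij}\le\frac{V(8s)+V(-8s)-2V(0)}{4s}\le2\int_{-8s}^{8s}\partial_\tau^2V\,d\tau. \tag{10}$$

*Step 2: differentiating in $y=y_j$.* If only one entry of $\theta$ is raised, identity (9) forces every cycle to contain that entry with positive sign. So all other entries of $\gamma$ in its column weakly decrease. The Hessian of the optimal value with respect to column $j$ of $\theta$ is consequently a graph Laplacian, with weights $c_{ll'}\ge0$.

Let $\tilde x_l$ be the lift of $x_l$ nearest to $y$, and put $b_l=\tilde x_i-\tilde x_l$. For almost every $y$, the chain rule gives
$$\partial_\tau^2V=\sum_{l\ne i}c_{il},\qquad \nabla_y\partial_\tau V=\sum_{l\ne i}c_{il}b_l,\qquad \Delta_yV+d\ge\sum_{l\ne i}c_{il}|b_l|^2.$$

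Among the vectors from lifts of the other points to $x_i$, let $b$ be the shortest, and let $d_1\le d_2$ be the two smallest lengths. Either $b_l=b$ or $|b_l|\ge d_2$. In both cases $1\le b\cdot b_l/d_1^2+2|b_l|^2/(d_1d_2)$. Hence
$$\partial_\tau^2V\le\frac{b\cdot\nabla_y\partial_\tau V}{d_1^2}+\frac{2(\Delta_yV+d)}{d_1d_2}. \tag{11}$$

*Step 3: integrating in $y$.* Take a smooth cutoff $\chi\ge0$ on $\mathbb T$ that equals $1$ on $B(Sx_i,R)$, is supported in $B'=B(Sx_i,CR)$, and satisfies $|\nabla^m\chi|\lesssim R^{-m}$. Since $0\le\partial_\tau V\le1$, the first term of (11) integrates against $\chi$ to $O(R^{d-1}/d_1)$.

For the second term, $V+|y|^2/2$ is convex, so the pointwise Laplacian of $V$ is dominated by the distributional one. Also $|V(\tau)-V(0)|\le8s\lesssim R^2$. At $\tau=0$ and on $B'$,
$$|\nabla_yV-(x_i-Sx_i)|\lesssim R+\sum_l\gamma_{lj}|\xi_{lj}|.$$
Integration by parts therefore gives, for $|\tau|\le8s$,
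$$\int\chi\,(\Delta_yV+d)\,dy\lesssim R^d+R^{-1}\int_{B'}\sum_l\gamma_{lj}|\xi_{lj}|\,dy.$$

Note that $m_{ij}=0$ unless $y_j\in B(Sx_i,R)$, and that $R$ does not depend on $\mathbf y$. Summing (10) over $j$ gives
$$\mathbb E_{\mathbf y}\sum_jm_{ij}\lesssim\frac\delta r\,\Lambda^{d+1}(1+\Lambda')\Big(\frac r{d_1}+\frac{r^2}{d_1d_2}\Big), \tag{12}$$
where
$$\Lambda'=\mathbb E_{\mathbf y}\sum_j\omega_{ij}a_j,\qquad \omega_{ij}=\Big(1+\frac{\operatorname{dist}(y_j,Sx_i)}\ell\Big)^{-d-1},\qquad a_j=\ell^{-1}\sum_l\gamma_{lj}|\xi_{lj}|.$$

*Step 4: moments.* Under the product law, the $a_j$ and the row and column sums of $\omega$ have bounded moments. Furthermore,
$$\Big(\sum_j\omega_{ij}a_j\Big)^p\le\Big(\sum_j\omega_{ij}\Big)^{2p-1}+\sum_j\omega_{ij}a_j^{2p}.$$
Averaging over all rows $i$, and then using (7), shows that $\Lambda'$ has bounded moments.

Under $Q_\rho$, union bounds give
$$\mathbb P(d_1\le s_1)\lesssim(s_1/r)^d,\qquad \mathbb P(d_1\le s_1,\,d_2\le s_2)\lesssim(s_1s_2/r^2)^d.$$
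So the last factor of (12) has bounded moments of every order below $d$. Since $2.9<d$, Hölder's and Markov's inequalities show that (12) exceeds $1/4$ with probability $\lesssim(\delta/r)^{2.9}$. Outside these two events, one for each $i$, condition (8) holds. ∎

An *observable* is a Borel function $g(\mathbf x;i,i')\in[-1,1]$ that is unchanged when the points and the two marked indices are renumbered together. Given the batches, let $(I,J)$ and $(I',J')$ be independent draws from $\gamma/n$. The *energy* of two observables $g,g'$ is
$$\mathcal E=\mathbb E\big(g(\mathbf x;I,I')-g'(\mathbf y;J,J')\big)^2.$$
From now on, $q=1.1$ and $q_0=1.05$.

**Proposition 1 (exchange inequality).** *For $\ell\le\rho\le\sqrt d$,*
$$\mathbb E\Big[|g(\mathbf x;1,3)-g(\mathbf x;2,3)|^q\,1\{\operatorname{dist}(x_1,x_2)\le2\rho\}\Big]\lesssim\rho^d\big(\rho\sqrt{\mathcal E}/\ell\big)^q.$$
*In particular,*
$$\mathbb E|g(\mathbf x;1,3)-g(\mathbf x;2,3)|\lesssim\sqrt{\mathcal E}/\ell. \tag{13}$$
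*The same bounds hold for $g'$ and $\mathbf y$.*

*Proof.* Write $g(\mathbf x)=g(\mathbf x;1,3)$ and
$$\epsilon(\mathbf x)^2=\mathbb E_{\mathbf y}\sum_{j,j'}\gamma_{1j}\gamma_{3j'}\big(g(\mathbf x)-g'(\mathbf y;j,j')\big)^2.$$
By exchangeability and (7), $\|\epsilon\|_{L^{1.9}(Q_\rho)}\lesssim\sqrt{\mathcal E}$.

If $\mathbf x,\mathbf x'$ are linked, the two laws of $(\mathbf y,j,j')$ have a common part of mass at least $1/2$. The triangle inequality in $L^2$ of that common part gives
$$|g(\mathbf x)-g(\mathbf x')|\le\sqrt2\,\big(\epsilon(\mathbf x)+\epsilon(\mathbf x')\big).$$

Call a dyadic interval $\mathcal I\subset[0,1]$ *bad* if the configurations at its endpoints on the exchange path are not linked. By Lemma 3, an interval of length $2^{-m}$ is bad with probability $\lesssim\min\{1,(\rho2^{-m}/\ell)^{2.9}\}$. By Borel–Cantelli, only finitely many intervals are bad. Bisect bad intervals until none remains. Then
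$$|g(\mathbf x^0)-g(\mathbf x^1)|\lesssim\epsilon(\mathbf x^0)+\epsilon(\mathbf x^1)+\sum_{\mathcal I}1\{\mathcal I\text{ bad}\}\,\epsilon(\mathbf x^{\operatorname{mid}\mathcal I}).$$
Since $2.9\,(1/q-1/1.9)>1.1$, Hölder's inequality bounds the $L^q$ norm of the right side by a constant times
$$\sqrt{\mathcal E}\sum_{m\ge0}2^m\min\{1,(\rho2^{-m}/\ell)^{1.1}\}\lesssim\rho\sqrt{\mathcal E}/\ell.$$
Finally, $g(\mathbf x^1;1,3)=g(\mathbf x^0;2,3)$. The form of the density of $Q_\rho$ gives the claim, and $\rho=\sqrt d$ gives (13). ∎

### A.3 Observables of small energy are close to functions of position

The next lemma is what replaces reversibility.

**Lemma 4.** *Suppose $g$ and $g'$ depend on only one marked index. There is a deterministic smooth $\varphi:\mathbb T\to[-1,1]$ with*
$$\|g(\mathbf x;I)-\varphi(x_I)\|_{q_0}+\ell\|\nabla\varphi\|_{L^{q_0}}\lesssim\sqrt{\mathcal E}.$$

*Proof.* Let $\omega(y,y')=(1+\operatorname{dist}(y,y')/\ell)^{-d-2}$, and define
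$$G_{\mathbf y}(z)=\frac{\sum_k\omega(y_k,Sz)\,g'(\mathbf y;k)}{\sum_k\omega(y_k,Sz)},$$
$$N=\frac1{n\ell^d}\sum_k\omega(y_k,y_J),\qquad \Gamma=\frac1{n\ell^d}\sum_k\omega(y_k,y_J)\,|g'(\mathbf y;k)-g'(\mathbf y;J)|^q.$$
Summing Proposition 1 over dyadic $\rho$ gives $\mathbb E\Gamma\lesssim\mathcal E^{q/2}$. The variable $n\ell^dN$ dominates a constant times one plus a binomial variable with mean comparable to $n\ell^d$. Hence $1/N$ has bounded moments of all orders.

For $|\tau|\le\ell$, the weights $\omega(y_k,S(x_I+\tau))$ and $\omega(y_k,y_J)$ agree up to a factor $C(1+|\xi|/\ell)^{d+2}$. By Jensen's inequality,
$$|g'(\mathbf y;J)-G_{\mathbf y}(x_I+\tau)|\lesssim(1+|\xi|/\ell)^{2d+4}(\Gamma/N)^{1/q}.$$
Hölder's inequality and Lemma 1 give $\|g(\mathbf x;I)-G_{\mathbf y}(x_I+\tau)\|_{q_0}\lesssim\sqrt{\mathcal E}$.

The batch $\mathbf y$ is independent of $(\mathbf x,I)$. So this bound persists with $G_{\mathbf y}$ replaced by $\bar G=\mathbb E_{\mathbf y}G_{\mathbf y}$. Take $\varphi=\bar G*k_\ell$. Integrating in $\tau$ against $k_\ell$ gives the first estimate. Integrating against $\nabla k_\ell$, which has integral zero, gives the second. ∎

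### A.4 Proving Theorems 1–4

**Proof of Theorem 1.** Let $\Xi_t$ be the unordered batch at time $t$ together with the marked point $Z_t$. This is a Markov chain. Let $\psi$ be the sine or cosine of $2\pi$ times one coordinate, and set
$$\psi_t=\psi\circ\Phi_t^{-1},\qquad g_t=\mathbb E[\psi(Z_0)\mid\Xi_t],\qquad D_t=\tfrac12\mathbb E\big(\psi_t(Z_t)-\psi(Z_0)\big)^2.$$
By bounded distortion, the quantity in the theorem is comparable to the sum of $D_T$ over the $2d$ choices of $\psi$.

Each $g_t$ is an observable, and $g_t=\mathbb E[g_{t-1}\mid\Xi_t]$. The energy of $(g_{t-1},g_t)$ is therefore $\mathcal E_t=\mathbb Eg_{t-1}^2-\mathbb Eg_t^2$. Since $g_T$ is the best predictor of $\psi(Z_0)$ from $\Xi_T$,
$$\sum_{t=1}^T\mathcal E_t=\mathbb E\big(\psi(Z_0)-g_T\big)^2\le2D_T. \tag{14}$$

*Upper bound.* The law of $\psi_t(Z_t)$ does not depend on $t$, and $\psi_{t-1}=\psi_t\circ S_t$. The Markov property, Taylor's formula and Lemma 1 give
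$$D_t-D_{t-1}=-\mathbb E\big[g_{t-1}\,\nabla\psi_t(S_tZ_{t-1})\cdot\xi\big]+O(\ell^2).$$
By Lemmas 1 and 4, replacing $g_{t-1}$ with $\varphi(Z_{t-1})$ costs $O(\ell\sqrt{\mathcal E_t})$. Lemma 2, applied to $\Psi=\varphi\,(\nabla\psi_t)\circ S_t$, bounds the remaining expectation by $C\ell^2(1+\sqrt{\mathcal E_t}/\ell)$. Summing and using (14),
$$D_T\lesssim T\ell^2+\ell\sqrt{TD_T}.$$
Hence $D_T\lesssim T\ell^2$. The bound $D_T\le2$ is trivial.

*Lower bound.* For $t\ge1$, the point $Z_0$ is independent of $\mathbf x_t$. So the batch average of $g_t$ is the constant $\mathbb E\psi(Z_0)$, and (13) gives $\operatorname{Var}g_t\lesssim\sqrt{\mathcal E_t}/\ell$.

The variances decrease in $t$, and $\operatorname{Var}g_0\gtrsim1$. If $\operatorname{Var}g_T\le\frac12\operatorname{Var}g_0$, then $\sum_t\mathcal E_t\gtrsim1$. Otherwise $\mathcal E_t\gtrsim\ell^2$ for every $t\le T$. In both cases (14) gives the claim. ∎

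**Proof of Theorem 2(a).** Write
$$\hat{\mathcal L}_T=\frac1n\sum_j\big[f(x_T^j)+(1-2f(x_T^j))\,p_T(j)\big].$$
Given the inputs, this is affine in the independent initial labels, with coefficients of size at most $1/n$. Replacing the labels by their means costs $O(n^{-1/2})$ in $L^1$.

Replacing the resulting soft label at $x_T^j$ by $\eta(\Phi_T^{-1}x_T^j)$ costs at most
$$\mathbb E|\eta(Z_0)-\eta(\Phi_T^{-1}Z_T)|\lesssim(T\ell^2)^\beta, \tag{15}$$
by Theorem 1 and Definition 2. What remains is an i.i.d. average with mean $\mathcal L_T^\infty$. Finally, $n^{-1/2}\lesssim\ell^{2\beta}$. ∎

**Proof of Theorems 2(b) and 4.** Run two conditionally independent copies $I_t,I_t'$ of the marked index, unseen by the policy. Let $\Xi_t$ now be the unordered batch with both marks. Put
$$c_t(j)=p_t(j)-\frac1n\sum_kp_t(k),\qquad g_t=\mathbb E[c_t(I_t)c_t(I'_t)\mid\Xi_t].$$
Define $c_t^+$ and $g_t^+$ in the same way after the intervention at time $t$.

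The next batch is independent of the past, and $c_t(j)=\sum_i\gamma_t(i,j)c_{t-1}^+(i)$. Therefore $g_t=\mathbb E[g_{t-1}^+\mid\Xi_t]$, and the energy of this pair is $\mathcal E_t=\mathbb E(g_{t-1}^+)^2-\mathbb Eg_t^2$.

If $m_t$ labels are queried at time $t$, then $\sum_j|c_t^+(j)-c_t(j)|\le2m_t$. So $\mathbb E(g_t^+)^2\le\mathbb Eg_t^2+8\,\mathbb Em_t/n$, and
$$\sum_{t=1}^T\mathcal E_t\le1+8B/n. \tag{16}$$

Since $\sum_jg_t(\mathbf x;j,3)=0$, inequality (13) gives $\mathbb E|g_t|\lesssim\sqrt{\mathcal E_t}/\ell+1/n$. Also $\hat{\mathcal L}_t-\tilde{\mathcal L}_t=n^{-1}\sum_j(1-2f(x_t^j))c_t(j)$, whence
$$\mathbb E(\hat{\mathcal L}_t-\tilde{\mathcal L}_t)^2\le\mathbb E|g_t|\lesssim\sqrt{\mathcal E_t}/\ell+1/n. \tag{17}$$

Jensen's inequality, (16) and (17) prove the first claim of Theorem 4(a). For the second, $\tilde{\mathcal L}_t$ is a convex combination of the empirical frequencies of $\{f=0\}$ and $\{f=1\}$. Thus $\mathbb E\tilde{\mathcal L}_t\ge\mathcal L_t+2\varepsilon-n^{-1/2}$, and the first claim forces the stated budget.

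Without interventions, $\mathbb E|g_t|$ is nonincreasing, and some $t\le T$ has $\mathcal E_t\le1/T$. Hence $\mathbb E|g_T|\lesssim(T\ell^2)^{-1/2}+1/n$. The batch average of the labels is conserved, so $\mathbb E|\tilde{\mathcal L}_T-\mathcal L_T^{\rm ind}|\lesssim n^{-1/2}$. With the first inequality in (17), this proves Theorem 2(b).

For Theorem 4(b), relabel the whole batch every $\lceil\varepsilon^{1/\beta}/\ell^2\rceil$ steps. Apply Theorem 2(a) from the latest relabeling time $s$. Its assumptions hold uniformly for the maps $\Phi_t\circ\Phi_s^{-1}$ and the posterior $\eta\circ\Phi_s^{-1}$. ∎

**Proof of Theorem 3.** Let $V_t=\mathbb E[p_t(I_t)(1-p_t(I_t))]$. Then $V_0=0$, $\mathbb E\,\mathcal U_T\ge V_T$, and
$$V_t-V_{t-1}=\mathbb E\sum_i\gamma_t(i,1)\big(p_{t-1}(i)-p_t(1)\big)^2. \tag{18}$$

Fix everything before time $t$, and move the new batch along the exchange path with $\rho=\sqrt d$. Let dots denote derivatives along the path. The matrix $\dot\gamma$ has zero marginals, so the optimality condition gives $\lambda\sum\dot\gamma^2/\gamma=\sum\dot\gamma\,\dot\theta$.

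Only columns $k=1,2$ of $\dot\theta$ are nonzero. Up to a constant in each column, $|\dot\theta_{ik}|\lesssim|\xi_{ik}|$. By Cauchy–Schwarz,
$$\sum\dot\gamma^2/\gamma\lesssim\lambda^{-2}\sum_{k\le2}\sum_i\gamma_{ik}|\xi_{ik}|^2.$$
Moreover, $\dot p_t(1)=\sum_i\dot\gamma_{i1}(p_{t-1}(i)-p_t(1))$. At every point of the path, the batch has density bounded above and below relative to $P_t^{\otimes n}$. Integrating along the path, and using Cauchy–Schwarz, Lemma 1 and (18), we get
$$\mathbb E|p_t(1)-p_t(2)|\lesssim(\ell/\lambda)\sqrt{V_t-V_{t-1}}.$$

The left side dominates the expected within-batch variance of $p_t$, which equals $(1-1/n)\bar\eta(1-\bar\eta)-V_t$. So either $V_T\ge\frac12\bar\eta(1-\bar\eta)$, or every increment up to time $T$ is $\gtrsim\lambda^2/\ell^2$. This proves the first claim.

The second claim follows from Theorem 2(a) and
$$\min\{1,T\ell^2\}\le(\ell^2/\lambda)^2\min\{1,T\lambda^2/\ell^2\}.$$
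If $\eta$ takes values in $\{0,1\}$, then $p_T(j)(1-p_T(j))\le|p_T(j)-\eta(\Phi_T^{-1}x_T^j)|$. Inequality (15) and Jensen's inequality give the last claim. ∎
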